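# Federated Stochastic Approximation without a Common Norm: The Speedup Is $N$ or $\sqrt N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear speedup in federated stochastic approximation is usually proved for agents whose operators contract in one common norm. We ask what remains when the agents have exactly the same fixed point, but each operator contracts in its own unknown norm. For every compact family of possible norms, we determine the minimax mean-square error of $N$ agents with $T$ Markovian samples each, once $T$ exceeds a polylogarithm of $N$. There are only two rates. The error is of order $1/(NT)$ if $\gamma\omega<1$ and of order $1/(\sqrt N\,T)$ otherwise, where $\gamma$ is the contraction factor and $\omega$ is an explicit index of the family. Any two non-proportional norms give $\omega>1$, so they rule out linear speedup when $\gamma$ is close to one. For rotation-invariant families with $\gamma\omega>1$, the speedup stays bounded until $N$ is exponential in the dimension. The lower bounds allow unlimited communication. Linear speedup returns if each agent is told its own norm, or if the operators are affine, as in off-policy TD-learning.

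## 1. Introduction

Stochastic approximation (SA) locates the fixed point of an operator from noisy evaluations [18]. Its finite-time analysis often starts from a norm in which the operator is a contraction [5]. For a single agent, this norm is only a device of the proof. The algorithm never uses it.

In reinforcement learning (RL), the norm is often unknown. For example, stable temporal-difference (TD) learning with linear features contracts in a weighted 2-norm obtained from a Lyapunov equation. That norm depends on the environment and on the behavior policy.

Federated SA lets $N$ agents pool their effort. Khodadadian, Sharma, Joshi and Maguluri [8] showed that local updates with periodic averaging, which they call FeGSAM, reach mean-square error $\tilde O(1/(NT))$ under Markovian noise. They measure heterogeneity by the distances between the agents' fixed points, and call the problem homogeneous when these points coincide. However, their Assumption 3.2 makes the agents share a second object: the norm.

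The goal of this paper is to find out how much of the speedup is due to that second object. *We consider agents that have the same fixed point but contract in different norms, and we determine the best speedup that any algorithm can guarantee.*

Our contributions, in the order in which they appear, are as follows.

- In Section 3, we prove a dichotomy. For every compact family of norms, the optimal speedup is of order $N$ or $\sqrt N$. We give the exact threshold and settle the critical case.
- In Section 4, we treat rotation-invariant families in high dimension. Below the threshold, linear speedup holds with dimension-free constants. Above it, exponentially many agents do no better than one, up to a constant.
- In Section 5, we give two conditions that restore linear speedup, and discuss off-policy RL with function approximation.
- Section 6 sketches the arguments. The appendices contain the complete proofs.

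## 2. Related Work

**Single-node SA.** Finite-time bounds under Markovian noise were obtained for linear SA in [20] and for contractions in general norms in [5].

**Federated SA and RL.** The closest work is [8]. Later papers sharpened the guarantees for tabular $Q$-learning [19, 22], removed the bias caused by different fixed points [12, 24], treated seminorm contractions [15], and allowed personalization [9]. These analyses all rely on a shared geometry. It is the sup norm in [19, 22], the Euclidean norm in [9, 12], a common seminorm in [15], and one-point strong monotonicity of the averaged operator in [24]. One-shot averaging [11, 23] never mixes the agents' dynamics, but it needs linearity or smoothness. The lower bound of [19] concerns infrequent communication. To our knowledge, the minimax effect of agent-dependent norms has not been studied.

**Common Lyapunov functions.** It is classical that an average of stable matrices can be unstable [10]. This shows that averaging the updates can fail. It does not show that every other way of collaborating loses something.

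**Many weak signals.** The scale $\sqrt N$ is familiar from signal detection [7]. It also appears in regression with many weak instruments, where the total signal must exceed the square root of the number of instruments [4, 14]. We borrow two ideas from these areas: split-sample products [1] and lower bounds by mixtures. Our setting differs in that the operators are nonlinear, the queries are adaptive, and the question is which geometries force this scale. Boosting by medians [16] and hiding a direction by a random rotation [21] are also standard tools.

## 3. Federated Stochastic Approximation with Agent-Dependent Norms

### 3.1 Single node

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and for the induced matrix norm. We consider norms satisfying

$$|\theta|\le\|\theta\|\le\kappa|\theta|\qquad\text{for all }\theta\in\mathbb R^d.\tag{1}$$

Suppose one agent observes noisy values of an operator that contracts in such a norm. With $T$ samples it can reach mean-square error $O(1/T)$, with a dimension-free constant and without knowing the norm. Appendix B.4 includes the short proof. This is the benchmark against which we measure speedup.

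### 3.2 The federated problem

Fix $\gamma\in(0,1)$ and a nonempty family $\mathcal N$ of norms that satisfy (1). We assume that $\mathcal N$ is closed under pointwise limits. Rescaling a norm does not change its contractions, so every finite family is covered.

Agent $i\in\{1,\dots,N\}$ has a Markov chain $(y^i_t)_{t\ge0}$, a sample operator $G^i(\theta,y)$ and a mean operator $\bar G^i(\theta)$.

**Assumption 3.1.** Each $\bar G^i$ is a $\gamma$-contraction in some norm $\|\cdot\|_i\in\mathcal N$. All these operators have the same fixed point $\theta^*$, and $|\theta^*|\le1$.

**Assumption 3.2.** The chains are mutually independent and unaffected by the algorithm. There are $B\ge1$ and $\rho\in(0,1)$ such that, for all $i$, $\theta$ and $s,t\ge0$,

$$\big|\,\mathbb E[G^i(\theta,y^i_{t+s})\mid y^i_t]-\bar G^i(\theta)\big|\le B(1+|\theta|)\rho^s .$$

The case $s=0$ bounds the size of the noise, and the cases $s\ge1$ express geometric mixing.

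At each time $t=1,\dots,T$, an *algorithm* chooses a point $\theta^i_t$ for each agent and observes $G^i(\theta^i_t,y^i_t)$. It may randomize and may use all earlier observations of all agents. It knows $\mathcal N,\gamma,B,\rho,N,T$, but not which norm belongs to which agent. FeGSAM is one such algorithm. The minimax risk is

$$\mathcal R(N,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E|\hat\theta-\theta^*|^2,$$

where $\hat\theta$ is the output and the instances satisfy both assumptions.

Next, we describe the method that attains our rates. Define the residuals

$$F_i(\theta)=\theta-\bar G^i(\theta),\qquad \bar F=\frac1N\sum_iF_i,$$

and let $\tau=\lceil\log_{1/\rho}(NT)\rceil$. In an *$n$-block at $\theta$*, every agent queries $\theta$ for $\tau+n$ consecutive steps. Agent $i$ records the average $U_i$ of $\theta-G^i(\theta,y_t^i)$ over the last $n$ of them. Let $U_i'$ come from a second block at the same point. We use two scores:

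$$\hat S_{\rm pool}=\Big|\frac1N\sum_iW_iU_i\Big|^2,\qquad \hat S_{\rm cross}=\frac1N\sum_i\langle U_i,U_i'\rangle .\tag{2}$$

The matrices $W_i$ are equal to the identity, except in Section 5.

> **Algorithm 1** (Federated grid search)
>
> **Input:** one score from (2), a finite subset $\mathcal Z$ of the unit ball, and integers $J$, $n_k$, $\ell_k$ (specified in Appendix B.3).
>
> 1. Set $c_0=0$.
> 2. For $k=0,\dots,J-1$:
>    - The server broadcasts $c_k$.
>    - At every $\theta\in c_k+2^{-k}\mathcal Z$, the agents run $n_k$-blocks for $\ell_k$ successive scores. They then upload their terms of (2).
>    - The server lets $c_{k+1}$ be the grid point with the smallest median score.
> 3. Return $c_J$.

### 3.3 Main result

Let $\mathcal K$ be the convex hull of all matrices that are nonexpansive in at least one norm of $\mathcal N$. The *mismatch index* of the family is

$$\omega=\max\{\lambda\in\mathbb R:\ \lambda\text{ is an eigenvalue of some }A\in\mathcal K\}.$$

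The maximum exists and lies in $[1,\kappa]$ by Lemma A.1. Put $\Delta=\max\{0,1-\gamma\omega\}$.

**Theorem 3.1.** *There are positive constants $c=c(d,\kappa)$ and $C=C(\mathcal N,\gamma,B,\rho)$ with the following properties.*

1. *For all $N,T\ge1$,*
$$\mathcal R(N,T)\ge\frac{c}{T(\sqrt N+N\Delta^2)}.$$
2. *Let $T\ge C\log^3(2N)$. With the cross score, Algorithm 1 has mean-square error at most $C/(\sqrt N\,T)$. If $\gamma\omega<1$, then with the pooled score it has mean-square error at most $C/(NT)$. Both versions use $O(\log(2NT))$ communication rounds.*

*In particular, for $T\ge C\log^3(2N)$,*

$$\mathcal R(N,T)\asymp\begin{cases}1/(NT)&\text{if }\gamma\omega<1,\\[2pt] 1/(\sqrt N\,T)&\text{if }\gamma\omega\ge1.\end{cases}$$

Thus, for small $\epsilon$, the number of samples that each agent needs for error $\epsilon$ is of order $1/(N\epsilon)$ or $1/(\sqrt N\epsilon)$. No family has an intermediate exponent. The next proposition locates the threshold.

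Call $\mathcal N$ *rotation invariant* if it is closed under composition with orthogonal maps. Write $\|\cdot\|_*$ for the dual norm.

**Proposition 3.1.**

1. *$\omega=1$ if and only if all norms in $\mathcal N$ are proportional.*
2. *If $\mathcal N$ is rotation invariant, then $\omega$ is the maximum of $\|x\|\,\|x\|_*$ over $|x|=1$ and $\|\cdot\|\in\mathcal N$. Moreover, $\langle Ax,x\rangle\le\omega|x|^2$ for all $A\in\mathcal K$ and all $x$.*
3. *Let $d\ge2$. The family of all norms satisfying (1) has $\omega=(1+\kappa)/2$. Its subfamily of weighted 2-norms has $\omega=(\kappa+\kappa^{-1})/2$.*

**Corollary 3.1.1.** *A family admits linear speedup for every $\gamma<1$ if and only if it consists of a single norm, up to scaling.*

The tolerance is small when $\gamma$ is close to one. For general norms, linear speedup holds exactly when $\kappa<2/\gamma-1$. At $\gamma=0.99$, a distortion of $2.1\%$ already reduces the speedup to $\sqrt N$.

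**Remark.** The instances behind our lower bounds have bounded i.i.d. noise and $3\kappa$-Lipschitz sample operators. After centering at $\theta^*$, they satisfy all the assumptions of [8] except the common norm, and their heterogeneity in the sense of [8] is zero.

## 4. Speedup in High Dimension

The grid in Algorithm 1 makes the constant $C$ exponential in $d$. For rotation-invariant families, this cost can be removed below the threshold and cannot be removed above it.

**Theorem 4.1.** *Let $\mathcal N$ be rotation invariant.*

1. *There is $C=C(\kappa,B,\rho)$ such that, if $\gamma\omega<1$ and $T\ge C\Delta^{-2}\log^2(2NT)$, then $\mathcal R(N,T)\le C/(NT\Delta^2)$.*
2. *Suppose $\gamma\omega>1$ and $T\ge d$. Put $a=(\gamma-1/\omega)/(4\kappa^2)$ and $c=(a/(192\kappa))^2$. Then*
$$\mathcal R(N,T)\ge\frac{c}{T\,(1+Ne^{-a^2d/16})}.$$
3. *In the setting of part 2, allow the agents to store their $T$ samples and evaluate them repeatedly at adaptively chosen points. If the total number $n_{\rm ev}$ of evaluations satisfies $8Nn_{\rm ev}\le e^{a^2d/8}$, the minimax risk is still at least $c/T$.*

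For the two families in Proposition 3.1(3), $a$ and $c$ do not depend on $d$. Since one agent achieves $O(1/T)$, as many as $e^{a^2d/16}$ agents then gain only a constant factor. Part 3 shows that reusing samples, as variance-reduced methods do, does not remove this obstruction.

**Remark.** Fix a rotation-invariant family with $\omega>1$, and keep $\gamma$ bounded away from one. For large $T$, Theorems 3.1 and 4.1 give

$$\mathcal R(N,T)\asymp\frac{1}{T(\sqrt N+N\Delta^2)}$$

with constants uniform in $\gamma$. The $\sqrt N$ regime therefore begins at a distance of order $N^{-1/4}$ below the threshold.

## 5. Restoring Linear Speedup, and Off-Policy Reinforcement Learning

The loss of speedup requires both unknown norms and nonlinear operators.

**Theorem 5.1.** *Let $\mathcal N$ and $\gamma$ be arbitrary. Suppose that either*

1. *each agent is told its own norm $\|\cdot\|_i$, or*
2. *all the operators $\bar G^i$ are affine.*

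*Then the agents can compute matrices $W_i$ locally such that Algorithm 1 with the pooled score has mean-square error at most $C/(NT)$ for $T\ge C\log^3(2N)$. Here $C=C(d,\kappa,\gamma,B,\rho)$.*

Incompatible norms already arise in one-step off-policy TD-learning. Take three states with features $(1,1)$, $(1,-1)$ and $(2,0)$, zero rewards, and discount factor $0.9$. An action selects the next state, and the target policy always selects the third. Two behavior policies select the states with probabilities $(0.45,0.05,0.5)$ and $(0.05,0.45,0.5)$.

With importance sampling and step size $\alpha$, the mean updates are $\theta\mapsto(I-\alpha H_\pm)\theta$, where

$$H_\pm=\begin{pmatrix}-0.2&\pm0.4\\ \mp0.32&0.5\end{pmatrix}.$$

Both matrices have trace $0.3$ and determinant $0.028$. For small $\alpha$, each update therefore contracts to the true solution $0$ in a weighted 2-norm. Yet $K$ local mean updates followed by averaging give the matrix

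$$I-\alpha K\operatorname{diag}(-0.2,\,0.5)+O(\alpha^2K^2),$$

which is unstable whenever $\alpha K$ is small. This does not conflict with [8, Theorem 7.1], which uses sufficiently long multi-step returns.

More generally, suppose that the value function lies in the span of the features. Then all behavior policies share its coefficient vector as a fixed point. Whenever Assumptions 3.1 and 3.2 hold, Theorem 5.1(2) gives linear speedup, even if the averaged TD update diverges.

The same common fixed point exists for $Q$-learning with linear features when $Q^*$ lies in their span. The operators are then nonlinear, and under the same assumptions Theorem 3.1 guarantees error $O(1/(\sqrt N\,T))$. Our lower bounds concern the general SA class. We do not claim them for the particular samples of $Q$-learning.

## 6. Proof Sketch

### 6.1 Illustrative example and the challenge

Let $d=2$, and let $[\cdot]_r$ denote clipping to $[-r,r]$. Give every agent a hidden random sign. For an unknown $z\in\{-r,r\}$, define

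$$\bar G^\pm(\theta)=\big(s,\ \pm0.6\,(s-z)\big),\qquad s=[\theta_1\mp0.6\,\theta_2]_r .$$

Both operators fix $(z,0)$. They are $0.8$-contractions in the respective norms

$$\|\theta\|_\pm^2=\tfrac12(\theta_1\pm\theta_2)^2+2(\theta_1\mp\theta_2)^2 .$$

The unknown $z$ enters only through the term $\mp0.6z$, which cancels on average. To benefit from an agent, the algorithm must learn something about its sign. The clipping prevents it from doing so through distant queries.

After $T$ samples, the posterior bias of a sign is of order $r\sqrt T$. One more sample then carries information of order $r^2\cdot r^2T$ about $z$. The total information is $NT^2r^4$, so $z$ stays hidden when $r^2\asymp1/(\sqrt N\,T)$. Appendix C.2 builds such a cancellation from any eigenvector that witnesses $\gamma\omega\ge1$.

### 6.2 Upper bounds

If $\gamma\omega<1$, the residuals cannot cancel, and $|\bar F(\theta)|\asymp|\theta-\theta^*|$. The pooled score estimates $|\bar F|^2$ with a noise floor of order $1/(Nn)$.

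In general, only $\frac1N\sum_i|F_i|^2$ is comparable to $|\theta-\theta^*|^2$. The cross score estimates this quantity without the bias that squaring the noise would cause. Its noise floor is of order $1/(\sqrt N\,n)$. The grid search reaches either floor without losing a logarithm.

### 6.3 High dimension

Above the threshold, an operator can equal a private constant everywhere outside a convex set that contains $\theta^*$ and avoids the origin. We make the private constants independent of $\theta^*$. After a random rotation, a query lands in the informative set with exponentially small probability.

## 7. Conclusion

A shared fixed point guarantees a speedup of $\sqrt N$ in fixed dimension, and it may give only a constant speedup in high dimension. Linear speedup holds exactly when the norms are compatible, in the sense that $\gamma\omega<1$. It would be interesting to find the optimal dependence on $d$ at the critical point, and to determine the optimal speedup for $Q$-learning with function approximation.

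# Appendices

Appendix A develops the geometry of the mismatch index. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A. The Mismatch Index

**Lemma A.1.**

1. *$\mathcal K$ is compact and contains $I$. Every $A\in\mathcal K$ has $|A|\le\kappa$.*
2. *If $\|p\|\le\|x\|$ for some norm in $\mathcal N$, then $p\in\mathcal Kx$.*
3. *For each $\theta$, there is $A\in\mathcal K$ with $\bar F(\theta)=(I-\gamma A)(\theta-\theta^*)$. Moreover,*
$$\frac{1-\gamma}{\kappa}\,|\theta-\theta^*|\le|F_i(\theta)|\le2\kappa|\theta-\theta^*|.\tag{3}$$

*Proof.* By (1), a matrix that is nonexpansive in a member of $\mathcal N$ has $|A|\le\kappa$. The members of $\mathcal N$ are $\kappa$-Lipschitz, so $\mathcal N$ is compact by the Arzelà–Ascoli theorem. Hence these matrices form a compact set, and so does their convex hull.

For $x\ne0$, the Hahn–Banach theorem gives a vector $q$ such that

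$$\langle q,x\rangle=1,\qquad|\langle q,\theta\rangle|\le\|\theta\|/\|x\|\quad\text{for all }\theta.\tag{4}$$

If $\|p\|\le\|x\|$, the matrix $pq^\top$ is nonexpansive and maps $x$ to $p$. This proves part 2.

By part 2, each vector $(\bar G^i(\theta)-\theta^*)/\gamma$ lies in the convex set $\mathcal K(\theta-\theta^*)$. Averaging over $i$ gives the matrix $A$. Finally, $\|F_i(\theta)\|_i$ lies between $(1-\gamma)\|\theta-\theta^*\|_i$ and $(1+\gamma)\|\theta-\theta^*\|_i$, which gives (3). ∎

*Proof of Proposition 3.1.* **Part 1.** If the norms are proportional, every $A\in\mathcal K$ is nonexpansive in one fixed norm, so $\omega=1$.

Conversely, let $\omega=1$ and $d\ge2$; the case $d=1$ is trivial. Take two norms in $\mathcal N$ and a point $x\neq0$ at which both are differentiable. The convex set $\mathcal Kx$ contains $x$ but no $\lambda x$ with $\lambda>1$. It therefore has a supporting hyperplane at $x$. By Lemma A.1(2), this hyperplane supports both balls $\{p:\|p\|_j\le\|x\|_j\}$, $j=1,2$.

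The two gradients at $x$ are thus parallel, and Euler's identity gives $\nabla\log\|x\|_1=\nabla\log\|x\|_2$. This holds for almost every $x$. The locally Lipschitz function $\log(\|x\|_1/\|x\|_2)$ is therefore constant on the connected set $\mathbb R^d\setminus\{0\}$.

**Part 2.** Let $\omega'$ be the stated maximum. For a unit vector $x$ and a nonexpansive $A$, we have $\langle Ax,x\rangle\le\|x\|\,\|x\|_*\le\omega'$. This bound passes to $\mathcal K$, so $\omega\le\omega'$.

Now take $x$ and $\|\cdot\|$ attaining $\omega'$. Choose $p$ with $\|p\|=\|x\|$ and $\langle p,x\rangle=\omega'$. The orthogonal map $O=2xx^\top-I$ fixes $x$. Lemma A.1(2), applied to $\|\cdot\|$ and to $\|O\cdot\|$, shows that $p$ and $Op$ lie in $\mathcal Kx$. Their midpoint is $\omega'x$, so $\omega\ge\omega'$.

**Part 3.** Let $|x|=1$. Write $\|x\|=\langle f,x\rangle$ and $\|x\|_*=\langle p,x\rangle$ with $\|f\|_*=\|p\|=1$. Then $|f|\le\kappa$, $|p|\le1$ and $\langle f,p\rangle\le1$. With $O$ as above,

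$$2\|x\|\,\|x\|_*=\langle f,p\rangle+\langle f,Op\rangle\le1+\kappa,$$

which is a form of Buzano's inequality [3].

For equality, take unit vectors $g,p$ with $\langle g,p\rangle=1/\kappa$, and the norm $\max\{|\theta|,\kappa|\langle g,\theta\rangle|\}$. Then $\|p\|=1$. The unit bisector $x$ of $g$ and $p$ satisfies $\|x\|\,\|x\|_*\ge\kappa\langle g,x\rangle\langle p,x\rangle=(1+\kappa)/2$.

For a weighted 2-norm with matrix $I\preceq\Lambda\preceq\kappa^2I$, Kantorovich's inequality [6] states that $(x^\top\Lambda x)(x^\top\Lambda^{-1}x)\le(\kappa+\kappa^{-1})^2/4$ for unit $x$. Equality holds when $x$ bisects unit eigenvectors with eigenvalues $1$ and $\kappa^2$. ∎

## B. Upper Bounds

### B.1 Preliminaries

Let $\mathcal F$ be the history of all chains up to the start of a block. The query point and the matrices $W_i$ are always $\mathcal F$-measurable. Write $e_i=U_i-F_i(\theta)$, and set

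$$b=B(1+|\theta|),\qquad\delta=\frac b{NT},\qquad V=\frac{2b^2}{(1-\rho)n}.$$

**Lemma B.1.** *Let $n\le T$. Given $\mathcal F$, the errors $e_i$ are independent and satisfy*

$$|\mathbb E[e_i\mid\mathcal F]|\le\delta\le\sqrt{V/N},\qquad\mathbb E[|e_i|^2\mid\mathcal F]\le V.$$

*The second bound also holds if no steps are discarded. If $|W_i|\le w$ for all $i$, then $\mathbb E\big[|\frac1N\sum_iW_ie_i|^2\,\big|\,\mathcal F\big]\le2w^2V/N$.*

We say that a score $\hat S$ *estimates* a function $S$ *with strength* $M$ if, for some constant $C_0$, all $|\theta|\le2$ and all $n\le T$,

$$\mathbb P\Big(|\hat S-S(\theta)|>\frac{S(\theta)}2+\frac{C_0}{nM}\ \Big|\ \mathcal F\Big)\le\frac19.\tag{5}$$

**Proposition B.1.** *The cross score estimates $\frac1N\sum_i|F_i|^2$ with strength $\sqrt N$. If $|W_i|\le w$, the pooled score estimates $|\frac1N\sum_iW_iF_i|^2$ with strength $N$. The constant $C_0$ depends only on $B,\rho,w$.*

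**Proposition B.2.** *Suppose that (5) holds with $1\le M\le N$, and that for some $\mu,L>0$,*

$$\mu|\theta-\theta^*|\le\sqrt{S(\theta)}\le L|\theta-\theta^*|\quad\text{for all }\theta.\tag{6}$$

*There is $C=C(d,\mu,L,C_0,\rho)$ such that, for $T\ge C\log^3(2N)$, Algorithm 1 with suitable inputs has mean-square error at most $C/(MT)$. It uses at most $T$ steps and $O(\log(2NT))$ stages.*

### B.2 Proofs of Theorem 3.1(2) and Theorem 5.1

By these two propositions, it suffices to verify (6) in each case. The upper bound in (6) always follows from (3) and the boundedness of the $W_i$.

*Proof of Theorem 3.1(2).* For the cross score, the lower bound in (6) also follows from (3).

If $\gamma\omega<1$, then $I-\gamma A$ is invertible for every $A\in\mathcal K$. By compactness, its smallest singular value is at least some $\mu>0$. Lemma A.1(3) then gives (6) for the pooled score with $W_i=I$. ∎

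*Proof of Theorem 5.1.* **Part 1.** Fix a finite net $\mathcal D$ of the unit sphere with mesh $(1-\gamma)/(4\kappa)$. For $u\in\mathcal D$, agent $i$ chooses a vector $q_i(u)$ of dual norm one with $\langle q_i(u),u\rangle=\|u\|_i$. These vectors are the rows of $W_i$, so $|W_i|\le\kappa\sqrt{|\mathcal D|}$.

Write $\theta-\theta^*=sx$ with $s>0$ and $|x|=1$, and take $u\in\mathcal D$ nearest to $x$. For every $i$,

$$\langle q_i(u),F_i(\theta)\rangle\ge s\big(\|x\|_i-2\|x-u\|_i-\gamma\|x\|_i\big)\ge s(1-\gamma)/2 .$$

The same row $u$ works for all agents, so (6) holds with $\mu=(1-\gamma)/2$.

**Part 2.** Write $F_i(\theta)=H_i(\theta-\theta^*)$. By (3), the singular values of $H_i$ are at least $\mu_0=(1-\gamma)/\kappa$. Each agent first estimates $F_i$ at $0$ and at the $d$ coordinate vectors.

By Lemma B.1, a block of constant length with no discarded steps estimates a given coordinate to within $\mu_0/(6d)$, with conditional probability at least $8/9$. Take coordinatewise medians of $O(\log(2NT))$ such blocks. By (7) below, all estimates of all agents are this accurate, except with probability $1/(NT)$. This phase takes at most $T/2$ steps.

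Taking differences gives matrices with $|\hat H_i-H_i|\le\mu_0/3$. Put $W_i=\hat H_i^{-1}$, or $W_i=I$ if $\hat H_i$ is singular. On the good event, $|W_i|\le3/(2\mu_0)$ and $|W_iH_i-I|\le1/2$. So (6) holds with $\mu=1/2$, and we apply Proposition B.2 conditionally to the remaining steps. The output is always within distance $3$ of $\theta^*$, so the bad event adds at most $9/(NT)$. ∎

### B.3 Proofs of the auxiliary results

Suppose that each of $\ell$ successive trials fails with conditional probability at most $1/9$. A union bound over subsets gives

$$\mathbb P(\text{at least half fail})\le2^\ell\,9^{-\ell/2}=(2/3)^\ell.\tag{7}$$

*Proof of Lemma B.1.* Conditional independence follows from the independence of the chains. Each retained noise term has conditional mean of norm at most $b\rho^\tau\le\delta$. Also $\delta^2\le V/N$, because $n\le T$.

Condition the noise at time $t'$ on the history up to time $t\le t'$. This bounds the expected inner product of the two noise terms by $b^2\rho^{t'-t}$. Summing over the $n^2$ pairs and dividing by $n^2$ gives the bound $V$. For the weighted average, the squared bias is at most $w^2\delta^2$ and the variance is at most $w^2V/N$. ∎

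*Proof of Proposition B.1.* All expectations are conditional on $\mathcal F$. For the cross score, $\hat S-S=\frac1N\sum_iX_i$, where

$$X_i=\langle F_i,e_i+e_i'\rangle+\langle e_i,e_i'\rangle.$$

The $X_i$ are independent. Apply Lemma B.1 to the second block given the first, and then to the first block. This gives

$$|\mathbb EX_i|\le2\delta|F_i|+\delta\sqrt V,\qquad\mathbb EX_i^2\le6V|F_i|^2+3V^2 .$$

Adding the bias and the standard deviation, we obtain

$$\big(\mathbb E(\hat S-S)^2\big)^{1/2}\le5\sqrt{VS/N}+3V/\sqrt N.$$

By Chebyshev's inequality, with probability at least $8/9$,

$$|\hat S-S|\le15\sqrt{VS/N}+9V/\sqrt N\le S/2+122V/\sqrt N .$$

For the pooled score, put $\bar e=\frac1N\sum_iW_ie_i$. Then $|\hat S-S|\le S/2+3|\bar e|^2$. By Markov's inequality, $3|\bar e|^2\le54w^2V/N$ with probability at least $8/9$. Since $b\le3B$, both claims follow. ∎

*Proof of Proposition B.2.* Let $\mathcal Z$ be a $\mu/(4L)$-net of the unit ball. Put $r_k=2^{-k}$ and

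$$n_k=\lceil64C_04^k/(\mu^2M)\rceil.$$

Let $\ell_k$ be the least odd integer with $|\mathcal Z|(2/3)^{\ell_k}\le8^{k-J}$. All queries have norm at most $2$.

Call stage $k$ *successful* if every median is within $S/2+\mu^2r_k^2/64$ of its target value $S$. By (5) and (7), stage $k$ fails with probability at most $8^{k-J}$.

Suppose that stage $k$ is successful and $|c_k-\theta^*|\le r_k$. Some grid point $p$ has $S(p)\le\mu^2r_k^2/16$. Comparing the medians at $p$ and $c_{k+1}$ gives

$$\mu^2|c_{k+1}-\theta^*|^2\le S(c_{k+1})\le3S(p)+\mu^2r_k^2/16\le\mu^2r_{k+1}^2 .$$

So the final error is at most $r_J$ if every stage is successful. If the first failure is at stage $k$, the remaining moves have total length at most $2r_k$, and the final error is at most $3r_k$. Hence

$$\mathbb E|c_J-\theta^*|^2\le4^{-J}+9\sum_{k<J}4^{-k}8^{k-J}\le10\cdot4^{-J}.$$

Since $\ell_k=O(J-k)$, the number of steps is at most

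$$\sum_{k<J}2|\mathcal Z|\ell_k(\tau+n_k)\le C_1\big(J^2(\tau+1)+4^J/M\big)$$

for a constant $C_1\ge1$. Choose the largest $J$ with $C_14^J/M\le T/2$. Then $J=O(\log(2NT))$ and $4^{-J}\le8C_1/(MT)$. The other term is $O(\log^3(2NT))$, which is at most $T/2$ under the assumption on $T$. ∎

### B.4 Dimension-free bounds

*The single-node benchmark.* Agent 1 starts at $0$ and iterates $\theta_{k+1}=\theta_k-U_1$, using an $n_k$-block at $\theta_k$ with no discarded steps. Put

$$x_k=(\mathbb E\|\theta_k-\theta^*\|_1^2)^{1/2},\qquad\beta=\frac{1+\gamma}2,\qquad C_2=\kappa B\sqrt{\frac2{1-\rho}},$$

where $\|\cdot\|_1$ is the agent's norm. Lemma B.1 gives $x_{k+1}\le\gamma x_k+C_2(2+x_k)/\sqrt{n_k}$.

Run $J=\lceil\log_{1/\beta}T\rceil$ iterations with

$$n_k=\lceil4C_2^2/(1-\gamma)^2\rceil+\lceil(1-\beta)T\beta^{J-1-k}/2\rceil.$$

Then $x_{k+1}\le\beta x_k+2C_2/\sqrt{n_k}$, and so

$$x_J\le\kappa\beta^J+O(T^{-1/2})\sum_{j\ge0}\beta^{j/2}=O(T^{-1/2}).$$

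The run takes at most $T$ steps once $T$ exceeds a constant. For smaller $T$, output $0$. No constant depends on $d$. ∎

*Proof of Theorem 4.1(1).* Lemma A.1(3) and Proposition 3.1(2) give

$$\langle\bar F(\theta),\theta-\theta^*\rangle\ge\Delta|\theta-\theta^*|^2.$$

This is the condition assumed in [24]. A standard batching argument now gives the rate without logarithms. Put $\alpha=\Delta/(4\kappa^2)$ and $s=\alpha\Delta$. By (3),

$$|\theta-\theta^*-\alpha\bar F(\theta)|^2\le(1-s)|\theta-\theta^*|^2.$$

Start at $0$. Let $\theta_{k+1}$ be the projection of $\theta_k-\frac\alpha N\sum_iU_i$ onto the unit ball, using an $n_k$-block at $\theta_k$. By Lemma B.1, $x_k=\mathbb E|\theta_k-\theta^*|^2$ satisfies

$$x_{k+1}\le(1-s)x_k+\frac{C\alpha}{NT}+\frac{C\alpha^2}{Nn_k}.$$

Take $J=\lceil s^{-1}\log(2NT)\rceil$ and $n_k=\lceil(sT/8)(1-s/2)^{J-1-k}\rceil$. This uses at most $J(\tau+1)+T/4\le T$ steps. Since $(1-s)/(1-s/2)\le1-s/2$,

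$$x_J\le\frac1{NT}+\frac{C\alpha}{sNT}+\frac{16C\alpha^2}{s^2NT}.$$

The claim follows because $\alpha/s=1/\Delta$. ∎

## C. Lower Bounds

We place a prior on the instances, so it suffices to consider deterministic algorithms. We use the chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [13, 17].

### C.1 A bounded Lipschitz noise model

Let $\nu$ be the uniform distribution on $[-h,h]^d$, where $h=1/(2\sqrt d)$. Every point $Y$ of this cube has $|Y|\le1/2$. For $|g|\le1/(12\sqrt d)$, define a density with respect to $\nu$ by

$$f_g(Y)=\prod_{l=1}^d(1+12d\,g_lY_l).$$

Each factor lies in $[1/2,3/2]$. Since $\int Y_l^2\,d\nu=1/(12d)$, this density has mean $g$. Computing coordinate by coordinate gives

$$\int f_g^2\,d\nu\le e^{12d|g|^2},\qquad\mathrm{KL}(f_g\,\|\,f_{g'})\le24d\,|g-g'|^2.\tag{8}$$

If $6d|g|\le\xi\le1$, then $\sum_l|12d\,g_lY_l|\le\xi$. Expanding the product gives

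$$|f_g-1|\le2\xi,\qquad|f_g(Y)-1-12d\langle g,Y\rangle|\le e^\xi-1-\xi\le\xi^2.\tag{9}$$

Let $\Psi(\lambda,\cdot)$ be the quantile function of the density $(1+\lambda s)/2$ on $[-1,1]$. For $|\lambda|\le1/2$, implicit differentiation gives

$$|\partial_\lambda\Psi|=\frac{1-\Psi^2}{2(1+\lambda\Psi)}\le1.$$

For $y$ uniform on $[0,1]^d$, the vector $Z(g,y)=\big(h\Psi(6\sqrt d\,g_l,y_l)\big)_{l\le d}$ therefore has density $f_g$ and is 3-Lipschitz in $g$.

Our instances use independent uniform variables $y_t^i$ and $G^i(\theta,y)=Z(\bar G^i(\theta),y)$. The noise is centered and has norm at most one, so Assumption 3.2 holds.

### C.2 Proof of Theorem 3.1(1)

**The instances.** By the definition of $\omega$ and Carathéodory's theorem, there is a unit vector $x$ with

$$\omega x=\sum_{j=1}^m\lambda_jA_jx,\qquad m\le d+1.$$

Here $\lambda$ is a positive probability vector, and $A_j$ is nonexpansive in some $\|\cdot\|_j\in\mathcal N$. Put $p_j=\min\{\gamma,1/\omega\}A_jx$. Then

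$$\|p_j\|_j\le\gamma\|x\|_j,\qquad|p_j|\le\kappa,\qquad\sum_j\lambda_jp_j=(1-\Delta)x .$$

Let $q_j$ satisfy (4) for $\|\cdot\|_j$. Define $\xi,r>0$ by

$$\xi^2=\frac1{400\,T(\sqrt{mN}+N\Delta^2)},\qquad r=\frac{\xi}{18d\kappa}.$$

For $z\in\{-r,r\}$, set

$$g_{j,z}(\theta)=zx+\big([\langle q_j,\theta\rangle]_r-z\big)p_j .$$

This map fixes $zx$. By (4), it is a $\gamma$-contraction in $\|\cdot\|_j$. It is bounded by $3\kappa r=\xi/(6d)$, so the noise model and (9) apply. For every $\theta$,

$$\sum_j\lambda_j\big(g_{j,r}(\theta)-g_{j,-r}(\theta)\big)=2r\Delta x.\tag{10}$$

Draw independent types $j_1,\dots,j_N$ from $\lambda$, and give agent $i$ the mean operator $g_{j_i,z}$. Let $P_z$ be the law of the observations $(Y_t^i)$, with the types integrated out.

**The posterior of the types.** Queries are functions of earlier observations. So the likelihood of any history factors over the agents, and the types remain independent given the history. Just before time $t$, the posterior of $j_i$ under $P_z$ is

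$$\pi_j^z\propto\lambda_je^{D_j^z},\qquad D_j^z=\sum_{s<t}\log f_{g_{j,z}(\theta_s^i)}(Y_s^i).$$

Here and below we suppress $i$ and $t$. Write $f_{j,z}=f_{g_{j,z}(\theta^i_t)}$. Given the history, the next observations are independent across agents. That of agent $i$ has density $\bar f^z=\sum_j\pi_j^zf_{j,z}$, which is within $2\xi$ of $1$.

We bound $D_j^z$ under $P_r$, for both values of $z$. Each increment has the form $\log f$ with $|f-1|\le2\xi\le1/10$, so it is at most $4\xi$ in absolute value. Its conditional mean is

$$\int\bar f^r\log f\,d\nu=\int(\bar f^r-1)(f-1)\,d\nu+\int\bar f^r\,(\log f-f+1)\,d\nu.$$

Each of the last two integrals is at most $4\xi^2$ in absolute value. Split $D_j^z$ into a martingale and its drift. Since $\xi^2T\le1$,

$$\|D_j^z\|_{L^2(P_r)}\le4\xi\sqrt T+8\xi^2T\le12\xi\sqrt T.\tag{11}$$

Differentiating the probability vector proportional to $\lambda_je^{sD^z_j}$ along $s\in[0,1]$ shows that

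$$\sum_j|\pi_j^z-\lambda_j|\le2\max_j|D_j^z|.\tag{12}$$

**The divergence.** We have

$$\bar f^z=\sum_j\lambda_jf_{j,z}+\sum_j(\pi_j^z-\lambda_j)(f_{j,z}-1).$$

By (9) and (10), the first sum changes by at most $\xi\Delta+2\xi^2$ when $z$ changes sign. By (9) and (12), the second sum is at most $4\xi\max_j|D_j^z|$ in absolute value. By (11), this last bound has $L^2(P_r)$ norm at most $48\xi^2\sqrt{mT}$. Therefore

$$\Big\|\sup_Y|\bar f^r-\bar f^{-r}|\Big\|_{L^2(P_r)}\le98\xi^2\sqrt{mT}+\xi\Delta .$$

Since $\bar f^{-r}\ge1/2$, the chain rule gives

$$\mathrm{KL}(P_r\|P_{-r})\le2NT\big(98\xi^2\sqrt{mT}+\xi\Delta\big)^2\le4\cdot10^4\,mNT^2\xi^4+4NT\xi^2\Delta^2\le\tfrac12 .$$

The total variation distance is thus at most $1/2$, and

$$P_r(\langle\hat\theta,x\rangle\le0)+P_{-r}(\langle\hat\theta,x\rangle>0)\ge\tfrac12 .$$

On either event, the error is at least $r$. Hence $\mathcal R(N,T)\ge r^2/4$, which is the claimed bound. ∎

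### C.3 Proof of Theorem 4.1(2) and (3)

**The instances.** Put $\eta=\gamma-1/\omega=4\kappa^2a$. By Proposition 3.1(2), there are a unit vector $x$ and a norm $\|\cdot\|\in\mathcal N$ with $\|x\|\,\|x\|_*=\omega$. Choose $p$ with $\langle p,x\rangle=1$ and $\|p\|=\|x\|/\omega$, and let $q$ satisfy (4). The vector $u=x-p$ is nonzero and orthogonal to $x$. Both $|u|$ and $|q|$ are at most $\kappa$.

Draw $X$ uniformly from the unit sphere. Given $X$, draw independent Haar orthogonal matrices $O_i$ conditioned on $O_ix=X$. Independently, draw i.i.d. variables $\zeta_i$, each distributed as one coordinate of a uniform unit vector. Set

$$v_i=\sqrt{1-\zeta_i^2}\;O_iu+\zeta_i|u|X,\qquad\|\theta\|_i=\|O_i^\top\theta\| .$$

Given $X$, the $v_i$ are independent and uniform on the sphere of radius $|u|$. Thus $X,v_1,\dots,v_N$ are independent.

Call agent $i$ *regular* if $|\zeta_i|\le a$. We have $X-O_iu=O_ip$ and $|v_i-O_iu|\le2\kappa|\zeta_i|$. A regular agent therefore satisfies

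$$\|X-v_i\|_i\le\|x\|/\omega+2\kappa^2a\le\gamma(1-\eta/2)\|x\|.\tag{13}$$

Fix $0<r\le a/(96\kappa\sqrt T)$. For a regular agent, define

$$\bar G^i(\theta)=rX+(v_i-X)\min\Big\{r,\ \frac{\|\theta-rX\|_i}{(1-\eta/2)\|x\|}\Big\}.$$

For the other agents, put $\bar G^i\equiv rX$. By (13), each operator is a $\gamma$-contraction in $\|\cdot\|_i$ with fixed point $rX$. Its values lie on the segment from $rX$ to $rv_i$. They have norm at most $\kappa r\le1/(12\sqrt d)$, so the noise model applies.

Define the event

$$\mathcal E_i(\theta)=\{|\zeta_i|>a\}\cup\{\langle O_iq,\theta\rangle>a|q||\theta|\}.$$

Outside this event, $\bar G^i(\theta)=rv_i$. Indeed, suppose that agent $i$ is regular and $\bar G^i(\theta)\ne rv_i$. Then $\|\theta-rX\|_i<(1-\eta/2)r\|x\|$. This gives $|\theta|\le2\kappa r$ and, by (4), $\langle O_iq,\theta\rangle>\eta r/2\ge a|q||\theta|$.

**Informative queries are rare.** Let $P$ be the joint law of the hidden variables and the observations. Let $P_0$ have the same hidden variables, but observations $Y^i_t=Z(rv_i,y_t^i)$ regardless of the queries. We claim that, for every $i$ and every point $\theta$ that is a function of the whole array of observations,

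$$P_0(\mathcal E_i(\theta))\le2e^{-a^2d/8}.\tag{14}$$

Let $P_{0,i}$ be obtained from $P_0$ by drawing the observations of agent $i$ from $\nu$ instead. The pair $(O_i,\zeta_i)$ is independent of $(v_j)_{j\ne i}$. Under $P_{0,i}$ it is therefore independent of $\theta$, and $O_i$ is Haar distributed.

A uniform unit vector has inner product at least $a$ with a fixed unit vector with probability at most $e^{-a^2d/2}$ [2, Lemma 2.2]. Hence $P_{0,i}(\mathcal E_i(\theta))\le3e^{-a^2d/2}$.

By (8), the second moment of $dP_0/dP_{0,i}$ under $P_{0,i}$ is at most $e^{12dT\kappa^2r^2}\le e^{a^2d/4}$. The Cauchy–Schwarz inequality now gives (14).

Under $P_0$, the output is independent of $X$. Hence

$$P_0(|\hat\theta-rX|\ge r)\ge P_0(\langle\hat\theta,X\rangle\le0)\ge\tfrac12.\tag{15}$$

**Part 2.** Choose

$$r=\frac{a}{96\kappa\sqrt{T(1+Ne^{-a^2d/16})}}.$$

We always have $|\bar G^i(\theta)-rv_i|\le2\kappa r$. Combine the chain rule with (8), (14) and $de^{-a^2d/16}\le6/a^2$. This gives

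$$\mathrm{KL}(P_0\|P)\le NT\cdot24d(2\kappa r)^2\cdot2e^{-a^2d/8}\le\frac{1152\,\kappa^2r^2T}{a^2}\,Ne^{-a^2d/16}\le\frac18 .$$

The total variation distance is at most $1/4$. By (15), the error under $P$ is at least $r$ with probability at least $1/4$. The risk is therefore at least $r^2/4$, as claimed.

**Part 3.** Choose $r=a/(96\kappa\sqrt T)$. Run the algorithm twice, with the same hidden variables and the same samples $y^i_t$. The first run uses the true operators. In the second run, every evaluation of sample $(i,t)$ returns $Z(rv_i,y_t^i)$.

The two runs agree until the second run makes an evaluation for some agent $i$ at a point $\theta$ for which $\mathcal E_i(\theta)$ occurs. By (14) and a union bound over agents and evaluations, this has probability at most $2Nn_{\rm ev}e^{-a^2d/8}\le1/4$. By (15), the risk is again at least $r^2/4=c/T$. ∎
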